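# A FREDHOLM ALTERNATIVE FOR THE STABILITY OF KKT POINTS IN INFINITE DIMENSIONAL VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when exact KKT points of a smooth cone-constrained vector optimization problem survive $C^1$-small perturbations of the data. Call the problem dually Fredholm at a point if the gradients of its Lagrangians span a subspace of finite codimension. Let the decision space be a separable Hilbert space, let the image spaces be arbitrary Banach spaces, and let the ordering cone be dually compact and not a subspace. Let $\bar x$ be a strong local Pareto solution satisfying the weak Robinson qualification. If the problem is dually Fredholm at $\bar x$, every nearby problem has an exact KKT point, in the sense of Durea, Dutta and Tammer, near $\bar x$. If it is dually Fredholm at no point near $\bar x$, an arbitrarily small perturbation removes all KKT points there, although approximate ones remain. We also prove that a $C^1$ mapping between separable Hilbert spaces is a $C^1$-fine limit of submersions with infinite dimensional kernels if and only if its derivative is nowhere upper semi-Fredholm.

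*2020 Mathematics Subject Classification.* 90C31, 90C29, 90C48, 46T20.

*Key words and phrases.* Vector optimization, KKT point, stability, semi-Fredholm operator, approximate Morse–Sard theorem.

## 1. Introduction

A Karush-Kuhn-Tucker (KKT) system is usually solved only approximately, and its data are usually known only approximately. Two stability questions result. The first is whether a limit of approximate KKT points is an exact one. The second is whether an exact KKT point continues to exist when the data change slightly. This paper concerns the second question for the problem

$$(\mathcal P)\qquad K-\min f(x)\quad\text{subject to } g(x)\in -Q\ \text{ and }\ h(x)=0,$$

where $f:X\to Y$, $g:X\to Z$, $h:X\to W$ are $C^1$ mappings between Banach spaces and $K\subset Y$, $Q\subset Z$ are closed convex cones.

The first question was treated by Durea, Dutta and Tammer [10] for cones with interior points. Li, Yao and Zheng [15] answered it affirmatively when $K$ is dually compact and a weak Robinson qualification holds. They also introduced normal $\varepsilon$-KKT points, which take complementarity into account. For scalar objectives, Börgens et al. [6] identified the weakest qualifications under which such a passage to the limit is valid. These limit theorems presuppose that the approximate KKT points converge in some topology. The classical answers to the second question rely on compactness, or on second order conditions and $C^2$-small perturbations (cf. [5, 14, 17]). Neither is available under the hypotheses of [15].

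In this paper, we show that under those hypotheses the second question is governed by the subspace

$$\operatorname{span}\{y^*\circ\nabla f(x)+z^*\circ\nabla g(x)+w^*\circ\nabla h(x):\ y^*\in K^+,\ z^*\in Q^+,\ w^*\in W^*\}.$$

Let $\Omega$ be the open set of points $x$ where it has finite codimension in $X^*$. Suppose that $K$ is dually compact and not a subspace. In Section 3, for reflexive $X$, we prove that exact KKT points persist near every strong local Pareto solution in $\Omega$ that satisfies the weak Robinson qualification. No convexity, weak continuity or second derivative is assumed. In Section 4, for a separable Hilbert space $X$, we prove that one arbitrarily small perturbation of $(f,g,h)$ removes every KKT point outside $\operatorname{cl}(\Omega)$. Together, the two theorems decide the stability of all such solutions off the nowhere dense set $\operatorname{bd}(\Omega)$. KKT points are understood as in [10]; when $Z$ is finite dimensional, the same alternative holds for normal KKT points. Examples show that neither the exclusion of $\operatorname{bd}(\Omega)$ nor this restriction on $Z$ can be dropped.

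The removal theorem is related to the approximate Morse–Sard theorems of Azagra and Cepedello Boiso [1] and their successors (cf. [2, 3, 4, 12, 19]), which approximate the values of a mapping by mappings without critical points. García-Bravo [11] also approximated the derivative, for mappings from $c_0$ to $\mathbb R^d$. When the target is infinite dimensional, approximation of the derivative is not always possible. For separable Hilbert spaces, we determine exactly when it is possible by submersions with infinite dimensional kernels.

## 2. Preliminaries

All spaces are real Banach spaces. We write $B(x,r)$ for an open ball and $B_E$ for the closed unit ball of $E$. For a $C^1$ mapping $u$, put

$$|u|_1(x):=\|u(x)\|+\|\nabla u(x)\|.$$

Let $C\subset E$ be a closed convex cone with dual cone $C^+$. We write $y\le_C y'$ if $y'-y\in C$. With $\Lambda:=C^+\cap B_{E^*}$, one has $d(y,-C)=\max_{\lambda\in\Lambda}\langle\lambda,y\rangle$. Hence

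$$p(y):=\max_{\lambda\in\Lambda}|\langle\lambda,y\rangle|=\max\{d(y,-C),\,d(-y,-C)\}$$

is a seminorm with $p\le\|\cdot\|$.

**Definition 2.1.** A bounded linear operator $A:X\to E$ is *dually Fredholm* with respect to $C$ if the linear span of $\{\lambda\circ A:\lambda\in C^+\}$ has finite codimension in $X^*$.

No closure is taken here. If $C^+-C^+=E^*$, the span is the range of $A^*$. The condition then says that $A$ is upper semi-Fredholm, that is, has closed range and finite dimensional kernel.

**Lemma 2.2.** *The following statements are equivalent:*

(i) *$A$ is dually Fredholm.*

(ii) *There exist $c>0$ and $x_1^*,\dots,x_m^*\in X^*$ such that*

$$\|v\|\le c\,p(Av)+\max_l|\langle x_l^*,v\rangle|\quad\forall v\in X.\tag{2.1}$$

(iii) *There exist $c>0$ and a closed subspace $M$ of finite codimension such that $\|v\|\le c\,p(Av)$ for all $v\in M$.*

*Consequently, the dually Fredholm operators form an open set, invariant under compact perturbations.*

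*Proof.* The set $D:=A^*(\Lambda-\Lambda)$ is weak\* compact, convex and symmetric. Its support function lies between $p\circ A$ and $2\,p\circ A$.

If (i) holds, then $D+\operatorname{co}\{\pm x_1^*,\dots,\pm x_m^*\}$ is absorbing for suitable $x_l^*$. By Baire's theorem it contains a ball about $0$. Comparing support functions and rescaling gives (ii). Clearly (ii) implies (iii). If (iii) holds, the separation theorem shows that the restrictions to $M$ of the elements of $D$ contain $c^{-1}B_{M^*}$. Thus $\operatorname{span}D+M^\perp=X^*$, which gives (i).

The last assertion follows from (iii), because a compact operator has arbitrarily small norm on suitable closed subspaces of finite codimension. □

The next lemma is a standard form of metric regularity.

**Lemma 2.3.** *Let $F:X\to E$ be $C^1$ and let $\alpha,s>0$. Suppose that $\|\lambda\circ\nabla F(x)\|\ge\alpha\|\lambda\|$ whenever $\lambda\in C^+$ and $\|x-x_1\|\le s$. If $d(F(x_1),-C)<\alpha s$, then $F(x)\in-C$ for some $x\in B(x_1,s)$.*

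*Proof.* Put $\phi:=d(F(\cdot),-C)$ and take $\alpha'<\alpha$ with $\phi(x_1)<\alpha's$. Ekeland's principle gives $x\in B(x_1,s)$ that locally minimizes $\phi+\alpha'\|\cdot-x\|$. If $\phi(x)>0$, the chain rule [9, Theorem 2.3.10] gives a subgradient $\lambda$ of $d(\cdot,-C)$ at $F(x)$ with $\|\lambda\circ\nabla F(x)\|\le\alpha'$. Such a subgradient is a unit vector of $C^+$, a contradiction. □

When dealing with $(\mathcal P)$, we give products the sum norm and put

$$E:=Y\times Z\times W,\qquad C:=K\times Q\times\{0\},\qquad\Phi:=(f,g,h).$$

Thus $\Omega$ is the set of $x$ for which $\nabla\Phi(x)$ is dually Fredholm with respect to $C$.

Following [20], $K$ is *dually compact* if there is a compact set $M_K\subset Y$ such that

$$\|y^*\|\le\max_{y\in M_K}\langle y^*,y\rangle\quad\forall y^*\in K^+.\tag{2.2}$$

This holds if $K$ has an interior point or $Y$ is finite dimensional. We use the weak Robinson qualification at $\bar x$ in its dual form [15, Lemma 3.1]: there is $\alpha>0$ such that

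$$\|z^*\circ\nabla g(\bar x)+w^*\circ\nabla h(\bar x)\|\ge\alpha\max\{\|z^*\|,\|w^*\|\}\quad\forall(z^*,w^*)\in Q^+\times W^*.\tag{WRQ}$$

A feasible point $x$ is an *$\varepsilon$-KKT point* [10] if there is $\lambda=(y^*,z^*,w^*)\in C^+$ with $\|y^*\|=1$ and $\|\lambda\circ\nabla\Phi(x)\|\le\varepsilon$. It is a *normal $\varepsilon$-KKT point* [15] if one can also arrange $|\langle z^*,g(x)\rangle|\le\varepsilon$. The definition in [15] allows slightly infeasible points as well, but we shall not need them. For $\varepsilon=0$ we speak of KKT points and normal KKT points.

## 3. KKT points for perturbed vector optimization

A *$\delta$-perturbation* of $(\mathcal P)$ is a problem with the same cones and with $C^1$ data $\tilde\Phi=(\tilde f,\tilde g,\tilde h)$ satisfying $|\tilde\Phi-\Phi|_1\le\delta$ on $X$.

**Definition 3.1.** Let $\bar x$ be a feasible point of $(\mathcal P)$.

(a) It is *KKT-stable* if for each $r>0$ there is $\delta>0$ such that every $\delta$-perturbation has a KKT point in $B(\bar x,r)$. It is *normally KKT-stable* if the same holds with normal KKT points.

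(b) It is a *strong local Pareto solution* if there is $r_0>0$ such that every sequence $\{x_n\}\subset B(\bar x,r_0)$ with $R(x_n)\to0$ converges to $\bar x$, where

$$R(x):=d(f(x)-f(\bar x),-K)+d(g(x),-Q)+\|h(x)\|.$$

For an unconstrained scalar problem, (b) is the usual notion of a strong local minimizer.

We first prove that descent sequences are compact. The use of monotone sequences to produce efficient points is classical (cf. [7]). Here their convergence comes from the operator, with no assumption on the cone.

**Lemma 3.2.** *Let $X$ be reflexive and let $A$ satisfy (2.1). Let $D\subset X$ be bounded, and let $F:D\to E$ be such that $F-A$ is $\ell$-Lipschitz, where $4c\ell<1$. Then every sequence $\{x_n\}\subset D$ with $F(x_{n+1})\le_C F(x_n)$ for all $n$ has a norm convergent subsequence.*

*Proof.* Passing to a subsequence, assume that $x_n\to x$ weakly and $\|x_n-x\|\to a$. Suppose that $a>0$. We may assume that $\|x_n-x\|\le2a$ for all $n$. For $n<m$ we have $F(x_m)-F(x_n)\in-C$, and so

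$$d(A(x_m-x_n),-C)\le\ell\|x_m-x_n\|\le4\ell a.\tag{3.1}$$

The function $v\mapsto d(Av,-C)$ is convex and continuous, hence weakly lower semicontinuous. Letting $m\to\infty$ gives $d(A(x-x_n),-C)\le4\ell a$ for every $n$.

By Mazur's theorem, $x$ is a norm limit of finite convex combinations $z$ of the $x_n$. For each such $z$, (3.1) and convexity give $d(A(x_m-z),-C)\le4\ell a$ for all large $m$. Hence $\limsup_m d(A(x_m-x),-C)\le4\ell a$.

The two estimates show that $\limsup_m p(A(x_m-x))\le4\ell a$. Now (2.1) yields $a\le4c\ell a$, a contradiction. □

**Theorem 3.3.** *Let $K$ be dually compact and not a subspace. Let $\bar x$ be a strong local Pareto solution of $(\mathcal P)$ at which (WRQ) holds. Then the following statements hold.*

(i) *For each $r>0$ there is $\delta>0$ such that every $\delta$-perturbation has a normal $\varepsilon$-KKT point in $B(\bar x,r)$ for every $\varepsilon>0$.*

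(ii) *If $X$ is reflexive and $\bar x\in\Omega$, then $\bar x$ is KKT-stable.*

(iii) *If $X$ is reflexive and $(\nabla f(\bar x),\nabla h(\bar x))$ is dually Fredholm with respect to $K\times\{0\}$, then $\bar x$ is normally KKT-stable.*

*Proof.* Put $A:=\nabla\Phi(\bar x)$. Take $\gamma\in(0,\alpha/4)$, with $\alpha$ from (WRQ). In (ii) and (iii), require also $8c\gamma<1$, where $c$ is the constant in (2.1) for the operator concerned. It suffices to consider $r<r_0$ so small that $\|\nabla\Phi(x)-A\|\le\gamma$ on $D:=\bar x+rB_X$.

Let $\tilde\Phi$ be a $\delta$-perturbation with $\delta\le\gamma$ and $3\delta/\alpha\le r$. Feasibility will refer to the perturbed problem. The mapping $\tilde\Phi-A$ is $2\gamma$-Lipschitz on $D$, and $(\tilde g,\tilde h)$ satisfies (WRQ) with constant $\alpha/2$ throughout $D$. It follows that, for $x\in D$ and a unit vector $\lambda=(y^*,z^*,w^*)\in C^+$,

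$$\|\lambda\circ\nabla\tilde\Phi(x)\|\le\frac\alpha4\ \Longrightarrow\ \|y^*\|\ge c_0:=\min\Big\{1,\frac{\alpha}{4\|A\|+8\gamma}\Big\}.\tag{3.2}$$

Lemma 2.3, applied to $(\tilde g,\tilde h)$, gives a feasible point $x_0\in B(\bar x,3\delta/\alpha)$. For feasible $x\in D$, define the closed sets

$$S(x):=\{x'\in D:\tilde\Phi(x')\le_C\tilde\Phi(x)\},\qquad\hat S(x):=\{x'\in D\text{ feasible}:\tilde f(x')\le_K\tilde f(x)\}.$$

Then $S(x)\subset\hat S(x)$. Every $x\in\hat S(x_0)$ satisfies

$$R(x)\le\delta+\|\tilde f(x_0)-f(\bar x)\|\le2\delta+3\delta(\|A\|+\gamma)/\alpha.$$

The infimum of $R$ on the sphere $\|x-\bar x\|=r$ is positive. We may therefore fix $\delta$, independently of $\tilde\Phi$, so small that $\hat S(x_0)\subset B(\bar x,r)$.

Choose a unit vector $k\in K\setminus(-K)$ and $y_0^*\in K^+$ with $\langle y_0^*,k\rangle=1$. Put $\varphi:=y_0^*\circ\tilde f$, which is bounded on $D$.

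For a $C^1$ mapping $F$ into $E$ with $F(u_0)=0$, let

$$m(F,u_0):=\inf\{\|\lambda\circ\nabla F(u_0)\|:\lambda\in C^+,\ \|\lambda\|=1\}.$$

If $m(F,u_0)>\alpha_1>0$, Lemma 2.3 shows that for all small $t>0$ there is $u$ such that

$$\|u-u_0\|<t/\alpha_1\quad\text{and}\quad F(u)\le_C-t(k,0,0).\tag{3.3}$$

(i) Let $0<\varepsilon\le\alpha/8$. By Ekeland's principle, some $\hat x\in\hat S(x_0)$ minimizes $\varphi+\varepsilon\|\cdot-\hat x\|$ on $\hat S(x_0)$, and hence on $\hat S(\hat x)$. On $X\times\mathbb R$ define

$$F(x,s):=\big(\tilde f(x)-\tilde f(\hat x),\ \tilde g(x)-(1+s)\tilde g(\hat x),\ \tilde h(x)\big).\tag{3.4}$$

Suppose that $m(F,(\hat x,0))>\alpha_1>\varepsilon$. For small $t$, the point $u=(x,s)$ in (3.3) has $x\in D$ and $|s|<1$. Thus $x\in\hat S(\hat x)$ and

$$\varphi(x)+\varepsilon\|x-\hat x\|\le\varphi(\hat x)-t+\varepsilon t/\alpha_1<\varphi(\hat x),$$

which is impossible. So some unit vector $\lambda\in C^+$ satisfies $\|\lambda\circ\nabla\tilde\Phi(\hat x)\|\le2\varepsilon$ and $|\langle z^*,\tilde g(\hat x)\rangle|\le2\varepsilon$. By (3.2), $\hat x$ is a normal $(2\varepsilon/c_0)$-KKT point. This proves (i).

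(ii) As in the ordering principle of Brezis and Browder [8], choose $x_{n+1}\in S(x_n)$ with

$$\varphi(x_{n+1})\le\inf_{S(x_n)}\varphi+2^{-n}.$$

By Lemma 3.2 this sequence has a cluster point $\hat x$, which belongs to every $S(x_n)$. In particular, $\hat x$ is feasible and lies in $B(\bar x,r)$. For $x\in S(\hat x)$ we have $\varphi(\hat x)\le\varphi(x_{n+1})\le\varphi(x)+2^{-n}$. Hence $\hat x$ minimizes $\varphi$ on $S(\hat x)$.

Applying (3.3) to $F=\tilde\Phi-\tilde\Phi(\hat x)$, we see that $m(F,\hat x)=0$. Take unit vectors $\lambda_n\in C^+$ with $\lambda_n\circ\nabla\tilde\Phi(\hat x)\to0$, and a weak\* cluster point $\lambda=(y^*,z^*,w^*)$. Then $\lambda\in C^+$ and $\lambda\circ\nabla\tilde\Phi(\hat x)=0$. Bounded weak\* convergent nets converge uniformly on $M_K$, so (2.2) and (3.2) give $y^*\neq0$. Thus $\hat x$ is a KKT point.

(iii) Repeat the construction in (ii) with $\hat S$ in place of $S$, applying Lemma 3.2 to $(\tilde f,\tilde h)$. It gives $\hat x\in\hat S(x_0)$ that minimizes $\varphi$ on $\hat S(\hat x)$. The argument in (i) now shows that $m(F,(\hat x,0))=0$ for the mapping (3.4). A weak\* cluster point as in (ii) then also satisfies $\langle z^*,\tilde g(\hat x)\rangle=0$. □

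## 4. Removal of KKT points

Azagra, Dobrowolski and García-Bravo [2, Theorem 1.1] proved the following result.

**Theorem A.** *Let $X,E$ be separable Hilbert spaces, with $X$ infinite dimensional. Let $\Phi:X\to E$ and $\eta:X\to(0,\infty)$ be continuous. Then there is a $C^\infty$ mapping $\tilde\Phi$ such that, for every $x$, $\|\tilde\Phi(x)-\Phi(x)\|\le\eta(x)$ and $\nabla\tilde\Phi(x)$ is surjective.*

We need to approximate the derivative as well, and to allow an arbitrary Banach space and cone in the target. Our proof does not use Theorem A or the deleting diffeomorphisms behind it. It uses copies of one explicit function, modelled on Shkarin's counterexample to Rolle's theorem [18].

**Lemma 4.1.** *There exist a Lipschitz $C^1$ function $\psi:\ell_2\to\mathbb R$ with $\psi(0)=0$ and numbers $\beta_n\in(0,2^{-n}]$ such that, for all $\xi\in\ell_2$ and $\mu\in[-1,1]$,*

$$|\partial_n\psi(\xi)-\mu\xi_n|>\beta_n\quad\text{for some }n.$$

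*Proof.* Identify $\ell_2$ with $L^2(-2,2)$ through an orthonormal basis $\{v_n\}\subset C_c^\infty(-2,2)$. Choose $\beta_n\in(0,2^{-n}]$ with $\sum_n\beta_n\|v_n'\|_\infty\le1/2$. Put

$$\omega(t):=2-|t|,\qquad b(t):=\frac1{20}\sum_{k\ge1}2^{-k/4}\operatorname{sgn}\sin(2^k\pi t).$$

Then $|b|\le1/2$. On a dyadic interval $I$ of length $2^{-k}$, the term of index $k+1$ is orthogonal to the constants and to all other terms. Thus, for $a\in\mathbb R$ and $\nu\in\operatorname{cl}(I)$,

$$\int_I\frac{|b(t)-a|^2}{|t-\nu|^2}\,dt\ \ge\ 2^{2k}\cdot\frac{2^{-(k+1)/2}\,2^{-k}}{400}=\frac{2^{(k-1)/2}}{400}.$$

Consequently,

$$\frac{b(t)-a}{t-\nu}\ \text{ is not square integrable near }\nu\qquad\forall a\in\mathbb R,\ \nu\in(-2,2).\tag{4.1}$$

Take a $C^1$ function $\theta$ on $[0,\infty)$ with $\theta=1$ on $[0,3]$, $\theta(r)\ge3/r$ for $r\ge3$, and $\theta(r)=4/r$ for $r\ge5$. Define

$$q(\xi):=\int_{-2}^2\Big(\frac t2\,\xi(t)^2+\omega(t)b(t)\xi(t)\Big)dt,\qquad\psi(\xi):=\theta(\|\xi\|)\,q(\xi).$$

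Then $\psi$ is $C^1$ with bounded gradient. Writing $r=\|\xi\|$, we have

$$\sigma:=\nabla\psi(\xi)-\mu\xi=\theta(r)\big((t-\nu)\xi+\omega b\big),\qquad\nu:=\frac{\mu-\theta'(r)q(\xi)/r}{\theta(r)},\tag{4.2}$$

where $\nu=\mu$ if $r<3$.

Suppose that $|\langle\sigma,v_n\rangle|\le\beta_n$ for all $n$. Then $\sigma$ is $\frac12$-Lipschitz and vanishes at $\pm2$, so $|\sigma|\le\omega/2$.

If $|\nu|<2$, then

$$b=\frac{\sigma}{\theta(r)\omega}-(t-\nu)\frac{\xi}{\omega}.$$

Near $\nu$, the first term is Lipschitz and $\xi/\omega$ is square integrable. This contradicts (4.1).

If $|\nu|\ge2$, then $|t-\nu|\ge\omega(t)$, and (4.2) gives $|\xi|\le\frac12+\frac1{2\theta(r)}$ almost everywhere. Hence $r\le1+1/\theta(r)$. This forces $r<3$, so $\nu=\mu\in[-1,1]$, again a contradiction. □

From now on, $X$ is an infinite dimensional separable Hilbert space, identified with its dual, and $U\subset X$ is open. Fix an orthonormal basis $\{e_n\}$. Put $X_k:=\operatorname{span}\{e_1,\dots,e_k\}$ and $X_\infty:=\bigcup_kX_k$. Call a $C^1$ function $u:U\to\mathbb R$ *tame* if

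$$\nabla u(x)\in\mathbb Rx+X_\infty\quad\forall x\in U.$$

Smooth functions of finitely many tame functions are tame, and so are locally finite sums of tame functions.

**Lemma 4.2.** *Every open cover of $U$ admits a subordinate countable, locally finite partition of unity consisting of tame Lipschitz functions. Moreover, for every continuous $\eta:U\to(0,\infty)$, there is a tame function $\zeta>0$ with $|\zeta|_1\le\eta$.*

*Proof.* Cover $U$ by balls $B(a_n,r_n)$, with $a_n\in X_\infty$, whose closed doubles lie in members of the cover. Let $b_n$ be a smooth $[0,1]$-valued function of $\|x-a_n\|^2$, equal to $1$ on the ball and to $0$ outside its double. The functions $\phi_n:=b_n\prod_{m<n}(1-b_m)$ form the required partition.

For the second assertion, use a cover by sets on which $\eta$ has positive infimum. Put $\zeta:=\sum_n c_n\phi_n$, with $c_n>0$ so small that $c_n|\phi_n|_1\le2^{-n}\eta$. □

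The next construction is a variable-scale version of one due to Moulis [16].

**Lemma 4.3.** *Let $\mathcal O\subset U\times U$ be an open set containing the diagonal. There is a $C^1$ mapping $\Psi:U\to U$ such that $(x,\Psi(x))\in\mathcal O$ and $\|\nabla\Psi(x)\|\le7$ for all $x$. Its coordinates are tame, and near each point it takes values in some $X_k$.*

*Proof.* By Lemma 4.2, take a tame $\tau>0$ with $\|\nabla\tau\|\le1$ such that $(x,x')\in\mathcal O$ whenever $\|x'-x\|\le\tau(x)$. Take a smooth $\kappa$ with $\kappa=0$ on $[0,1/2]$, $\kappa=1$ on $[1,\infty)$ and $0\le\kappa'\le3$. Write $x_n:=\langle x,e_n\rangle$ and $t_n(x):=(\sum_{l\ge n}x_l^2)^{1/2}$, and put

$$\Psi(x):=\sum_n\kappa\big(t_n(x)/\tau(x)\big)\,x_ne_n.$$

Since the continuous functions $t_n$ decrease to $0$, the sum is locally finite. Its coordinates are tame.

Fix $x$, and let $m$ be the first index with $t_m(x)\le\tau(x)$. For $n<m$, the cutoff equals $1$ near $x$. Hence $\|x-\Psi(x)\|\le t_m(x)\le\tau(x)$. For $n\ge m$, the gradient of the cutoff has norm at most $6/\tau(x)$. Therefore $\|\nabla\Psi(x)\|\le1+6t_m(x)/\tau(x)\le7$. □

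We can now prove the main result of this section.

**Theorem 4.4.** *Let $E$ be a Banach space, $C\subset E$ a closed convex cone and $E_0\subset E$ a separable subspace. Let $\Phi:U\to E$ be $C^1$, and suppose that $\nabla\Phi(x)$ is dually Fredholm for no $x\in U$. Then, for every continuous $\eta:U\to(0,\infty)$, there is a $C^1$ mapping $\tilde\Phi:U\to E$ with $|\tilde\Phi-\Phi|_1\le\eta$ such that*

$$\big[\,x\in U,\ \lambda\in C^+,\ \lambda\circ\nabla\tilde\Phi(x)=0\,\big]\ \Longrightarrow\ \lambda|_{E_0}=0.\tag{4.3}$$

*If $E$ is isomorphic to a separable Hilbert space and $C=\{0\}$, then $\tilde\Phi$ can be chosen so that every $\nabla\tilde\Phi(x)$ is surjective and has infinite dimensional kernel.*

*Proof.* Put $\eta_0:=\eta/41$.

*Step 1: a cover with summable errors.* By Lemma 4.3, take $\Psi_0$ such that $A(x):=\nabla\Phi(\Psi_0(x))$ satisfies

$$\|A(x)-\nabla\Phi(x)\|\le\eta_0(x)\quad\text{and}\quad\eta_0(\Psi_0(x))\le2\eta_0(x).$$

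By paracompactness, there is a locally finite open cover $\{O_k\}_{k\ge1}$ of $U$ with $\Psi_0(O_k)\subset X_k$.

The set $U\cap X_k$ has covering dimension at most $k$. It therefore has a countable, locally finite, relatively open cover $\{V_{k,l}\}_l$, with each point in at most $k+1$ members, and points $s_{k,l}\in U$ such that

$$\|\nabla\Phi(s)-\nabla\Phi(s_{k,l})\|\le\frac{2^{-k}\eta_0(s)}{k+1}\quad\forall s\in V_{k,l}.$$

(Letting the accuracy depend on the dimension is the idea behind Haver's covering property [13].) The sets $O_k\cap\Psi_0^{-1}(V_{k,l})$ form a countable, locally finite open cover of $U$. Relabel them as $U_j$, and the corresponding operators $\nabla\Phi(s_{k,l})$ as $A_j$. No $A_j$ is dually Fredholm, and

$$\sum_{j:\,x\in U_j}\|A_j-A(x)\|\le2\eta_0(x)\quad\forall x\in U.\tag{4.4}$$

Shrink $\{U_j\}$ to a relatively closed cover and apply Lemma 4.2. This gives tame functions $\chi_j:U\to[0,1]$, supported in $U_j$, such that the sets $\{\chi_j=1\}$ cover $U$.

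*Step 2: orthogonal blocks.* By Lemma 2.2, every closed subspace of finite codimension contains unit vectors $u$ with $p(A_ju)$ arbitrarily small. Put $c_{j,i}:=2^{-i-j}$. Enumerating the triples $(j,i,n)$ with $i,n\ge1$, we can inductively choose an orthonormal family $\{u_{j,i,n}\}$ such that

$$u_{j,i,n}\perp X_i\quad\text{and}\quad p(A_ju_{j,i,n})\le c_{j,i}\beta_n/i.\tag{4.5}$$

Let $N_j$ be the closed span of the vectors with first index $j$, and let $P_j$ be the orthogonal projection onto $N_j$. Define $\pi_{j,i}:X\to\ell_2$ by $\pi_{j,i}x:=(\langle x,u_{j,i,n}\rangle)_n$.

By Lemma 4.2, there is a locally finite sum $L_0(x)$ of constant operators multiplied by tame functions such that

$$\Big(1+\sum_j\chi_j(x)\Big)\|L_0(x)-A(x)\|\le\eta_0(x).$$

Put

$$L(x):=L_0(x)+\sum_j\chi_j(x)\big(A_j-L_0(x)\big)P_j.$$

This is a sum of the same kind. By (4.4), $\|L-A\|\le3\eta_0$, so $\|L-\nabla\Phi\|\le4\eta_0$. Since the spaces $N_j$ are mutually orthogonal,

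$$\chi_j(x)=1\ \Longrightarrow\ L(x)=A_j\ \text{ on }N_j.\tag{4.6}$$

*Step 3: realizing $L$ as a derivative up to finite rank.* By Lemma 4.3, take $\Psi$ such that $\|\nabla\Phi(\Psi(x))-\nabla\Phi(x)\|<\eta_0(x)$ and

$$\|\Phi(\Psi(x))-\Phi(x)\|+|L|_1(x)\,\|x-\Psi(x)\|<\eta_0(x).$$

Define $\Phi_1(x):=\Phi(\Psi(x))+L(x)(x-\Psi(x))$. Then

$$\nabla\Phi_1(x)v=L(x)v+\big(\nabla\Phi(\Psi(x))-L(x)\big)\nabla\Psi(x)v+\big(\nabla L(x)v\big)(x-\Psi(x)).\tag{4.7}$$

Hence $|\Phi_1-\Phi|_1\le(1+4+5\cdot7)\eta_0=40\eta_0$.

*Step 4: the perturbation.* Let $\{d_i\}$ be a dense sequence in the unit ball of $E_0$ in which every term occurs infinitely often. With $\psi$ from Lemma 4.1, define

$$\Theta(x):=\sum_{j,i}\frac{c_{j,i}^2}{i}\,\psi\Big(\frac{i}{c_{j,i}}\pi_{j,i}x\Big)\,d_i.$$

Each summand vanishes at $0$, and its derivative has norm at most $c_{j,i}\sup\|\nabla\psi\|$. Thus $\Theta$ is $C^1$. Choose a tame $\zeta>0$ with $|\zeta|_1|\Theta|_1\le\eta_0$, and put

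$$\tilde\Phi:=\Phi_1+\zeta\Theta.$$

Then $|\tilde\Phi-\Phi|_1\le\eta$. By (4.7),

$$\nabla\tilde\Phi(x)=L(x)+\zeta(x)\nabla\Theta(x)+G(x),\tag{4.8}$$

where $G(x)$ is a finite sum of operators $v\mapsto\langle\nabla u(x),v\rangle y$ with $u$ tame and $y\in E$.

*Step 5: proof of (4.3).* Suppose that $\lambda\in C^+$, $\|\lambda\|=1$, $\lambda\circ\nabla\tilde\Phi(x)=0$ and $\lambda|_{E_0}\ne0$. Take a term $d$ of $\{d_i\}$ with $a:=\zeta(x)\langle\lambda,d\rangle\ne0$. By (4.8), there are $\mu\in\mathbb R$ and $k\ge1$ such that

$$\lambda\circ L(x)+\zeta(x)\,\lambda\circ\nabla\Theta(x)\in\mu x+X_k.\tag{4.9}$$

Choose $j$ with $\chi_j(x)=1$. Then choose $i\ge k$ with $d_i=d$ and $i|a|\ge1+|\mu|$. Put $\xi:=(i/c_{j,i})\pi_{j,i}x$. Evaluating (4.9) at $u_{j,i,n}$ and using (4.6), we obtain

$$\langle\lambda,A_ju_{j,i,n}\rangle+a\,c_{j,i}\,\partial_n\psi(\xi)=\frac{\mu\,c_{j,i}}{i}\,\xi_n\quad\forall n.$$

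By (4.5),

$$\Big|\partial_n\psi(\xi)-\frac{\mu}{ia}\xi_n\Big|\le\frac{\beta_n}{i|a|}\le\beta_n\quad\forall n.$$

Since $|\mu/(ia)|\le1$, this contradicts Lemma 4.1.

*Step 6: surjectivity.* Let $E$ be isomorphic to a separable Hilbert space and let $C=\{0\}$, so that $p$ is the norm. Take $E_0=E$ and a bounded linear surjection $J:\ell_2\to E$. In Step 2, include in the orthonormal family further vectors $u_{j,0,n}$ with $\|A_ju_{j,0,n}\|\le2^{-n}$, and include them in $N_j$. In Step 4, add $\sum_j2^{-j}J\pi_{j,0}x$ to $\Theta(x)$. Step 5 is unaffected, so every $\nabla\tilde\Phi(x)$ has dense range.

Let $\chi_j(x)=1$. On the closed span of $\{u_{j,0,n}\}_n$, (4.6) and (4.8) show that $\nabla\tilde\Phi(x)$ is a compact perturbation of the surjection $\zeta(x)2^{-j}J\pi_{j,0}$. The range of $\nabla\tilde\Phi(x)$ therefore has finite codimension and is closed. Being dense, it equals $E$.

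On the closed span of $\{u_{j,1,n}\}_n$, the operator $\nabla\tilde\Phi(x)$ is compact, by (4.5), (4.6) and (4.8). So it is not upper semi-Fredholm. As its range is closed, its kernel is infinite dimensional. □

Upper semi-Fredholm operators form an open set. Thus the last part of Theorem 4.4 yields an exact characterization.

**Corollary 4.5.** *Let $E$ be a separable Hilbert space and let $\Phi:U\to E$ be $C^1$. The following statements are equivalent:*

(i) *$\nabla\Phi(x)$ is upper semi-Fredholm for no $x\in U$.*

(ii) *For every continuous $\eta:U\to(0,\infty)$, there is a $C^1$ mapping $\tilde\Phi$ with $|\tilde\Phi-\Phi|_1\le\eta$ whose derivative at every point is surjective and has infinite dimensional kernel.*

We return to $(\mathcal P)$.

**Theorem 4.6.** *Let $X$ be an infinite dimensional separable Hilbert space and let $Y,Z,W$ be Banach spaces.*

(i) *Suppose that $K$ is dually compact or $Y$ is separable. For every $\delta>0$, some $\delta$-perturbation of $(\mathcal P)$ has no KKT point outside $\operatorname{cl}(\Omega)$, and has the same values and derivatives as $(\mathcal P)$ on $\operatorname{cl}(\Omega)$.*

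(ii) *Suppose that $K$ is dually compact and not a subspace. Let $\bar x\notin\operatorname{bd}(\Omega)$ be a strong local Pareto solution at which (WRQ) holds. Then*

$$\bar x\text{ is KKT-stable}\iff\bar x\in\Omega.$$

*If $Z$ is finite dimensional, these conditions are also equivalent to normal KKT-stability of $\bar x$.*

*Proof.* (i) Let $Y_0$ be the closed span of $M_K$ if $K$ is dually compact, and let $Y_0=Y$ otherwise. Then $Y_0$ is separable, and no nonzero element of $K^+$ vanishes on it. Apply Theorem 4.4 with

$$U=X\setminus\operatorname{cl}(\Omega),\qquad E_0=Y_0\times\{0\}\times\{0\},\qquad\eta(x)=\min\{\delta,\,d(x,\Omega)^2\},$$

where $d(x,\emptyset)=\infty$. By the choice of $\eta$, the extension of $\tilde\Phi-\Phi$ by zero is $C^1$ on $X$ and has zero derivative on $\operatorname{cl}(\Omega)$. By (4.3), the perturbed problem has no KKT point in $U$.

(ii) The equivalence follows from (i) and Theorem 3.3(ii). If $Z$ is finite dimensional, omitting $g$ does not affect the finite codimension condition defining $\Omega$. Theorem 3.3(iii) then applies. □

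**Remark 4.7.** We compare these results with Theorem A and with [15].

(a) Theorem A controls only the values of $\Phi$, and it requires nothing of a derivative. Corollary 4.5 identifies the obstruction that appears when the derivative is controlled too. Theorem 4.4 also covers targets onto which $X$ admits no bounded linear surjection, such as $C[0,1]$ and $L^1(0,1)$.

(b) Theorem 4.6(ii) uses the same two qualifications as [15, Theorems 4.3 and 4.5], namely dual compactness and (WRQ). Suppose that $\bar x\notin\operatorname{cl}(\Omega)$. By Theorems 3.3(i) and 4.6(i), there are arbitrarily close problems that have normal $\varepsilon$-KKT points near $\bar x$ for every $\varepsilon>0$, but no KKT point there. These problems still satisfy both qualifications near $\bar x$. Hence, by [15, Theorem 4.3], no sequence of those points with $\varepsilon\to0$ has a norm cluster point.

(c) By Lemma 2.2, the condition $\bar x\notin\operatorname{bd}(\Omega)$ is automatic if $\nabla\Phi(x)-\nabla\Phi(\bar x)$ is compact for all $x$ near $\bar x$. Also, $\Omega$ is empty if all $\nabla f(x)$ and $\nabla g(x)$ are compact and all $\nabla h(x)$ have infinite dimensional kernel.

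We end with two examples concerning the restrictions in Theorem 4.6(ii).

**Example 4.8.** The boundary of $\Omega$ cannot be included. Let $Y=\mathbb R\times X$ and $K=\{(t,y):\|y\|\le t\}$. Consider the unconstrained problem with

$$f(x)=(\|x\|^4,\ \|x\|^2x).$$

The origin is a strong local Pareto solution, and it is not in $\Omega$ because $\nabla f(0)=0$. For $0<\|x\|<3/4$, the derivative of the second component is invertible, and $(1,-4x/3)$ is an interior point of $K^+$ annihilating the range of $\nabla f(x)$. Each such $x$ therefore remains a KKT point under all sufficiently small perturbations. Hence the origin is KKT-stable.

**Example 4.9.** For infinite dimensional $Z$, the two notions of stability differ. Let $X=Z=L^2(-2,2)$, $Q=L^2_+$, $Y=\mathbb R$, $K=\mathbb R_+$ and $W=\{0\}$. Put $f(x)=\frac12\|x\|^2$ and $g(x)=-x$. Then $\Omega=X$, and the origin is KKT-stable by Theorem 3.3(ii).

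Construct $\psi$ as in Lemma 4.1, but with $b\equiv1/2$, and put $\tilde f(x):=f(x)-\delta^2\psi(x/\delta)$. Suppose that $x=\delta\xi$ is a normal KKT point for $\tilde f$ and $g$. By (4.2) with $\mu=1$,

$$\xi\ge0,\qquad(\nu-t)\xi\ge\omega/2,\qquad\xi\cdot\big((\nu-t)\xi-\omega/2\big)=0\quad\text{a.e.}$$

These relations force $\nu\ge2$ and $\xi=\omega/(2(\nu-t))\le1/2$. Then $\|\xi\|\le1$, so $\nu=1$, a contradiction. After multiplication by a fixed smooth radial cutoff with bounded support, equal to $1$ on $B_X$, the perturbation has size $O(\delta)$ on $X$. Thus the origin is not normally KKT-stable. We do not obtain a characterization of normal KKT-stability for infinite dimensional $Z$.
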